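# Extreme Value Statistics of Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely a continuous variable can be read out of a representation is a basic question in neuroscience and machine learning. Replica theory answers it for $\varepsilon$-insensitive Support Vector Regression ($\varepsilon$-SVR) with Gaussian features, but experimental stimuli have few degrees of freedom and non-Gaussian features. Here we determine the learning curves of hard $\varepsilon$-SVR for stimuli of fixed dimension, Matérn-type kernels of integer order, and symmetric log-concave noise. We prove that the error converges locally to a unique elastic membrane threaded through Poisson obstacles, which are formed by the extreme values of the noise. For the Laplace kernel on the circle we find its law in closed form, and it disagrees with the replica prediction. With $P$ samples, the best tube leaves an excess error of order $1/\log P$ for Gaussian noise and of order one for Laplace noise. For uniform noise it beats optimal ridge regression by a power of $P$.

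## I. Introduction

A readout of a continuous variable, such as the orientation of a grating, must cope with variability that is unrelated to the task. One way to do so is to tolerate errors up to $\varepsilon$ and to choose the smallest weights that meet this tolerance on every training example. This is hard, or ridgeless, $\varepsilon$-SVR [1].

Canatar and Chung [2] proposed this algorithm as a probe of neural representations and computed its learning curves for Gaussian features. They found that the tube regularizes, though less well than an optimal ridge penalty. They applied their formulas to network responses to gratings, and left non-Gaussian codes as an open problem.

A grating is described by a handful of parameters, so its representation lies on a low-dimensional surface. For ridge regression this may matter little, since each degree of freedom is averaged over many samples. A hard tube does not average. Its solution is fixed by the support vectors alone, so Gaussian theory need not become exact however large the training set is.

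In this work, we give the exact large-sample theory for low-dimensional stimuli. It covers tube sizes from zero, where the algorithm is kernel interpolation, to those at which the bias becomes comparable to the noise-induced error. The covariance spectrum and the noise variance no longer determine the answer. Their place is taken by an obstacle problem and by the hazard rate of the noise.

We proceed in four steps.

In Sec. II, we place the results among earlier work.

In Sec. III, we state the limit theorem, solve it on the circle, and compare it with replica theory.

In Sec. IV, we find the optimal learning curve and compare it with ridge regression.

In Sec. V, we discuss the scope of the results. All proofs are in the appendices.

## II. Background

One line of work gives exact learning curves when the features are high-dimensional. This includes SVR with Gaussian data [2–4], ridge regression and spectral filters under feature concentration [5, 6], and corrections to Gaussian equivalence in growing dimension [7, 8]. A related theory treats the regression capacity of neural manifolds [9]. Gaussian formulas have also been used to predict the limiting error of ridgeless regression with power-law spectra [10]. The concentration assumptions behind these formulas do not hold for the features studied here.

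A second line concerns inputs of fixed dimension. Kernel interpolation is inconsistent there [11–13]. These results are lower bounds and give no limiting error. Extreme values are known to govern the parametric Chebyshev estimator [14] and local estimators under bounded errors [15, 16], and Poisson limits appear in that literature. In one dimension, a minimum-energy path through a tube is a taut string [17], whose energy has been studied for Brownian tubes [18].

To our knowledge, no exact learning curve was known for hard kernel SVR in fixed dimension, even at $\varepsilon=0$ when the dimension exceeds one. Our proof combines the estimate for functions with scattered zeros [19] with an iteration over scales in the style of homogenization theory [20]. Its main new step is a uniqueness theorem for the infinite obstacle problem that needs neither a maximum principle nor finite mean energy.

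## III. Theoretical Framework

Stimuli $x$ lie on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and have a continuous positive density $\rho$. The representation $\psi(x)$ has kernel

$$
\psi(x)\cdot\psi(x')=\sum_{k\in\mathbb Z^d}\lambda_k e^{2\pi i k\cdot(x-x')},\qquad \lambda_k^{-1}=\sum_{j=0}^s c_j|2\pi k|^{2j}. \tag{1}
$$

Here $s>d/2$ is an integer, $c_0>0$, $c_j\ge0$ and $c_s=1$. This family contains the periodic Matérn kernels of integer order, including the Laplace kernel in odd dimension, for which $s=(d+1)/2$. The squared weight norm of a readout $f$ is $\int f\mathcal Lf$, where $\mathcal L=\sum_jc_j(-\Delta)^j$.

Labels are $\bar y=\bar f(x)+\xi$, with $\bar f\in C^{2s}$. The independent noise $\xi$ has a symmetric log-concave density $\varphi$, variance $E_\infty$, tail $\bar F(t)=\mathbb P(\xi>t)$ and right endpoint $\omega\le\infty$. From $P$ independent samples, hard SVR returns

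$$
\hat f=\arg\min\Big\{\int f\mathcal Lf:\ |f(x^\mu)-\bar y^\mu|\le\varepsilon,\ \mu=1,\dots,P\Big\}. \tag{2}
$$

Its generalization error is the random variable $E_g=E_\infty+\int(\hat f-\bar f)^2\rho\,dx$.

For $0\le\varepsilon<\omega$, three effective parameters control the problem:

$$
n=P\bar F(\varepsilon),\qquad a=\frac{\bar F(\varepsilon)}{\varphi(\varepsilon)},\qquad \Gamma=a\,n^{2s/d}. \tag{3}
$$

The first is the expected number of samples whose noise exceeds $\varepsilon$. The second is the inverse hazard rate, which measures the typical overshoot. The third compares the curvature these samples impose with that of the target. All three are nonincreasing in $\varepsilon$.

### A. The Limiting Membrane

An *obstacle* is a point $x_i\in\mathbb R^d$ with a *floor* $u_i^-$ and a *ceiling* $u_i^+$, one of which may be infinite. A *membrane* with *pressure* $q\in\mathbb R$ is a function $U\in H^s_{\rm loc}(\mathbb R^d)$ of at most polynomial growth such that

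$$
u_i^-\le U(x_i)\le u_i^+,\qquad (-\Delta)^sU+q=\sum_i\beta_i\delta_{x_i}. \tag{4}
$$

The forces must satisfy $\beta_i>0$ only if $U(x_i)=u_i^-$, and $\beta_i<0$ only if $U(x_i)=u_i^+$.

We use two random families of obstacles.

- *Tube obstacles* sit on a Poisson process of unit rate, with $u_i^\pm=\xi_i\pm\varepsilon$ and independent $\xi_i\sim\varphi$.
- *Gumbel obstacles* are floors at height $h$ with Poisson intensity $e^{-h}dx\,dh$, together with independent ceilings of intensity $e^{h}dx\,dh$.

**Theorem 1.**

(a) *For either family and each $q$, there is almost surely exactly one membrane. Denote it by $U_{\varepsilon,q}$ or $U_{*,q}$, and put $\mathcal V(\varepsilon,q)=\mathbb E\,U_{\varepsilon,q}(0)^2$ and $\mathcal V_*(q)=\mathbb E\,U_{*,q}(0)^2$.*

(b) *Let $\varepsilon=\varepsilon_P$ be deterministic, with $n\to\infty$ and $\liminf\Gamma>0$. Put $q_P(x)=\mathcal L\bar f(x)/(P\rho(x))^{2s/d}$. For every bounded Lipschitz function $\ell$, in probability,*

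$$
\int \ell\Big(\frac{\hat f(x)-\bar f(x)}{a}\Big)\rho\,dx-\int\mathbb E\,\ell\Big(\frac{U_{\varepsilon,q_P(x)}(0)}{a}\Big)\rho\,dx\longrightarrow0 . \tag{5}
$$

(c) *If also $s<d$ or $s=d=1$, then in $L^1$*

$$
\frac{E_g-E_\infty}{\int\mathcal V(\varepsilon,q_P(x))\,\rho(x)\,dx}\longrightarrow1, \tag{6}
$$

*and the denominator is of order $a^2$.*

*If $\Gamma\to\infty$, both (b) and (c) hold with $q_P$ replaced by $0$.*

The condition in (c) includes the Laplace kernel in every odd dimension. When $\Gamma\to\infty$, the limit does not depend on the target, the stimulus density or the coefficients $c_0,\dots,c_{s-1}$. For wide tubes it also loses the details of the noise.

**Corollary 2.** *For all $d$ and $s$ as above, $0<\mathcal V_*(0)<\infty$. Let the noise be Gaussian, with $\varepsilon\to\infty$ and $\Gamma\to\infty$. Suppose that $s<d$, or $s=d=1$, or $\varepsilon^2\sim2E_\infty\log P$. Then, in probability,*

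$$
E_g-E_\infty=\big(\mathcal V_*(0)+o(1)\big)\frac{E_\infty^2}{\varepsilon^2}. \tag{7}
$$

### B. Analysis of a Solvable Model

Take a single circular variable and the Laplace kernel, so that $s=d=1$. At zero pressure the membrane is a taut string. Let $\Lambda_+(h)$ be the rate of floors above $h$ and $\Lambda_-(h)$ the rate of ceilings below $h$. Thus $\Lambda_\pm(h)=\bar F(\varepsilon\pm h)$ for tube obstacles and $\Lambda_\pm(h)=e^{\mp h}$ for Gumbel obstacles.

**Theorem 3.** *Put $\Phi(h)=\int_0^h(\Lambda_++\Lambda_-)$. Let $Z,Z'$ have distribution function $\Lambda_-/(\Lambda_++\Lambda_-)$, let $V$ be uniform on $[0,1]$, and let the three be independent. For $s=d=1$ and $q=0$,*

$$
\Phi\big(U(0)\big)\overset{\rm law}{=}V\,\Phi(Z)+(1-V)\,\Phi(Z'). \tag{8}
$$

*In particular:*

- $\mathcal V(0,0)=\tfrac23E_\infty$;
- $\mathcal V(\varepsilon,0)=\tfrac29(\omega-\varepsilon)^2$ *for uniform noise;*
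- $\mathcal V_*(0)=\tfrac32-\tfrac{\pi^2}{12}\approx0.678$.

At $\varepsilon=0$, Eq. (8) is the familiar error of linear interpolation between two noisy neighbors. For every other tube size the same picture holds after the change of height $\Phi$. Random means of this form were studied in a different context in [21].

### C. Generalization and the Replica Prediction

Insert the spectrum (1) into the ridgeless equations of [2] and let $P\to\infty$. The result is

$$
E_g=\frac{E_\infty}{1-(1-d/2s)\,g\big(\varepsilon/\sqrt{E_g}\big)},\qquad g(t)=\mathbb E\big[(|z|-t)^2\,\big|\,|z|>t\big], \tag{9}
$$

where $z$ is standard normal. Since $g(t)\sim2/t^2$, this gives the correct order in Eq. (7), with constant $2-d/s$.

On the circle, Eq. (9) predicts an excess error of $E_\infty$ at $\varepsilon=0$ and of $E_\infty^2/\varepsilon^2$ for wide tubes. By Theorem 3, the true values for Gaussian noise are smaller by the factors $2/3$ and $3/2-\pi^2/12$. The discrepancy therefore persists even when the fraction of samples outside the tube tends to zero.

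## IV. Optimal Tube vs. Optimal Ridge

Widening the tube reduces $a$, but it also reduces $\Gamma$, and the bias takes over near $\Gamma=1$. Let $a_P$ be the value of $a$ at the tube size for which $\Gamma=1$.

**Theorem 4.** *Suppose $\bar f\not\equiv0$.*

(a) *For each $\delta>0$ there is $c>0$ such that, for large $P$ and with probability at least $1-\delta$, we have $E_g-E_\infty\ge c\,a_P^2$ for all $\varepsilon\ge0$ simultaneously.*

(b) *If $s<d$ or $s=d=1$, then $\inf_\varepsilon\mathbb E[E_g-E_\infty]\le Ca_P^2$.*

(c) *If moreover the noise is Gaussian, then*

$$
\frac{2\log P}{E_\infty}\,\inf_\varepsilon\mathbb E[E_g-E_\infty]\longrightarrow\inf_{t\ge0}\int\mathcal V_*\big(t\,\rho^{-2s/d}\mathcal L\bar f\big)\,\rho\,dx\in(0,\infty). \tag{10}
$$

Part (a) applies even if $\varepsilon$ is chosen with knowledge of the test error. Solving $\Gamma=1$ gives the following rates.

| Noise | Order of $a_P^2$ |
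|---|---|
| Laplace or logistic | $1$ |
| Gaussian | $1/\log P$ |
| $\varphi\propto e^{-\lvert\xi\rvert^\kappa}$, $\kappa>1$ | $(\log P)^{-2+2/\kappa}$ |
| Bounded, $\varphi(\omega-t)\asymp t^{\nu-1}$, $\nu\ge1$ | $P^{-4s/(d+2s\nu)}$ |

In the range of part (b), the tube can be tuned to consistency if and only if the hazard rate is unbounded. For Gaussian noise, parts (a) and Corollary 2 together give the order $1/\log P$ for every $d$ and $s$.

Optimally tuned ridge regression, with the same kernel and a nonzero target of this smoothness, has excess error of order $P^{-4s/(d+4s)}$ [22, 23]. The advantage of ridge found in [2] is thus very large for Gaussian noise: the tube needs exponentially many samples to match it. The ordering reverses for bounded noise with $\nu<2$, which includes uniform noise.

## V. Discussion

For low-dimensional stimuli, hard SVR is governed by the extremes of the variability. Noise laws with the same variance can give a constant, logarithmic or polynomial learning curve on the same representation.

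This bears on the use of the optimal tube size to compare representations [2]. For Gaussian noise, the optimum in Eq. (10) is approached by tubes with $\varepsilon^2\sim2E_\infty\log P$, whatever the kernel. To leading order, that tube size reports the noise level and the number of samples.

Our results have limits. We assume an integer order $s$, a flat torus, and noise that does not depend on the stimulus. Outside the range $s<d$ or $s=d=1$, we prove convergence of the error distribution, but convergence of its second moment only in the case covered by Corollary 2. We have a closed form only on the circle at zero pressure. Fractional orders and stimulus-dependent variability remain open.

## Appendix A: Problem Setup

Constants $c,C$ never depend on $P$ or $\varepsilon$. Balls $B_r$ are concentric with an arbitrary center, $\|\cdot\|_r$ is the $L^2(B_r)$ norm, and $\gamma=s-d/2\ge1/2$. We assume that $n$ exceeds a fixed constant.

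### 1. Rescaling

Put $R=n^{1/d}$ and define $R$-periodic functions on $\mathbb R^d$ by

$$
u(x)=\frac{(\hat f-\bar f)(x/R)}{a},\qquad q(x)=\frac{\mathcal L\bar f(x/R)}{\Gamma}.
$$

Each sample becomes an obstacle with $u_i^\pm=(\xi_i\pm\varepsilon)/a$. Let

$$
\mathcal B(u,v)=\sum_{j=0}^s\eta_j\int\nabla^ju\cdot\nabla^jv,\qquad \eta_j=c_jR^{2(j-s)}.
$$

The optimality conditions of Eq. (2) are

$$
\mathcal B(u,v)+\int qv=\sum_i\beta_iv(x_i), \tag{A1}
$$

with the sign conditions of Eq. (4). They hold for compactly supported $v\in H^s$, and for periodic $v$ on one period. Call a function *feasible* if it lies between all floors and ceilings. For feasible $u_0$, the sign conditions give $\beta_i(u-u_0)(x_i)\le0$.

Put $T(h)=\bar F(\varepsilon+ah)/\bar F(\varepsilon)$. Since $\bar F$ is log-concave and $\varphi$ is nonincreasing on $[0,\infty)$,

$$
T(h)\le e^{-h}\ \ (h\in\mathbb R),\qquad T(h)\ge1-h\ \ (h\ge0),\qquad |T'(h)|\le\max(1,e^{-h}). \tag{A2}
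$$

Floors above $h$ have intensity $\rho\,T(h)$, and so do ceilings below $-h$. The *level* of a sample is $h_i=(|\xi_i|-\varepsilon)/a$. Its interval contains $[-M,M]$ exactly when $h_i\le-M$. Samples of level above $h$ have intensity at most $Ce^{-h}$.

### 2. Two Local Inequalities

**Lemma 5** (scattered zeros, see [19]). *There is $\theta>0$ with the following property. If $\delta\le\theta r$ and $w$ has a zero in every ball of radius $\delta$ inside $B_{2r}$, then*

$$
\sup_{B_r}|w|\le C\delta^\gamma\|\nabla^sw\|_{2r}.
$$

*Proof.* On the unit ball, the Bramble–Hilbert lemma gives a polynomial $p$ of degree less than $s$ with $\sup|w-p|\le C\|\nabla^sw\|_1$. Such polynomials satisfy $\sup|\nabla p|\le C\sup|p|$. For small $\theta$, therefore, $\sup|p|$ is at most twice the maximum of $|p|$ on any $2\theta$-net. Taking a net of zeros gives $\sup|w|\le C\|\nabla^sw\|_1$. Rescale this to the ball of radius $\delta/\theta$ around any point of $B_r$. ∎

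Let $0\le\chi\le1$ equal $1$ on $B_r$, be supported in $B_{2r}$, and satisfy $|\nabla^k\chi|\le C_kr^{-k}$.

**Lemma 6.** *Let $r\le R$, or let $r$ be arbitrary if $\eta_j=0$ for all $j<s$. Then*

$$
\mathcal B(w,\chi^{2s}w)\ge\tfrac12\|\chi^s\nabla^sw\|_{2r}^2-Cr^{-2s}\|w\|_{2r}^2. \tag{A3}
$$

*If $u$ solves Eq. (A1), $u_0$ is feasible in $B_{2r}$ and $w=u-u_0$, then*

$$
\tfrac14\|\nabla^sw\|_r^2+\int q\chi^{2s}w\le Cr^{-2s}\|w\|_{2r}^2+C\|u_0\|^2_{H^s(B_{2r})}. \tag{A4}
$$

*The constants do not depend on $q$.*

*Proof.* Put $I_j=r^{2j}\|\chi^j\nabla^jw\|_{2r}^2$. Integration by parts gives $I_j\le CI_{j-1}^{1/2}(I_j^{1/2}+I_{j+1}^{1/2})$. By induction, $I_j\le\delta I_s+C_\delta I_0$ for all $j<s$ and $\delta>0$.

The Leibniz rule gives, for $j\le s$,

$$
r^j\big|\nabla^j(\chi^{2s}w)-\chi^{2s}\nabla^jw\big|\le C\chi^j\sum_{i<j}\chi^ir^i|\nabla^iw|.
$$

Together with $\eta_j\le Cr^{2(j-s)}$, this proves Eq. (A3). It also shows that $\mathcal B(\chi^{2s}w,\chi^{2s}w)\le Cr^{-2s}(I_s+I_0)$.

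For Eq. (A4), take $v=\chi^{2s}w$ in Eq. (A1). The right side is nonpositive. Bound $\mathcal B(u_0,v)$ by the Cauchy–Schwarz and Young inequalities. ∎

## Appendix B: The Membrane Limit

In this appendix $\sup|q|\le Q$, and constants may depend on $Q$. We write $M(r)=\sup_{B_r}|u|$.

Call the obstacles *dense at scale $r$* if every ball of radius $r^{1/3}$ centered in $B_r$ contains a floor above $1/2$ and a ceiling below $-1/2$. Every continuous feasible function then has a zero in each such ball.

### 1. Growth Bound

**Lemma 7.** *For each $0<t<d/\gamma$ there are $b>0$ and a random variable $Y$ with $\mathbb EY^t\le C$ such that*

$$
M(r)\le Yr^b\qquad\text{for all }r\ge1.
$$

*Moreover, $\|u\|_{H^s(B_r)}$ has a bounded $t$-th moment for each fixed $r$.*

*Proof.* **A feasible function.** For each sample with $h_i>0$, let $2\delta_i$ be the smaller of $1$ and the distance to the nearest other sample of level above $-h_i$. Place at $x_i$ a smooth bump of radius $\delta_i$ and peak value $\operatorname{sign}(\xi_i)h_i$. Let $u_0$ be the sum of the bumps.

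The bumps are disjoint. Any other sample under bump $i$ allows all values in $[-h_i,h_i]$, and any sample outside the bumps allows $0$. Hence $u_0$ is feasible.

Bump $i$ has $H^s$ norm at most $Ch_i\delta_i^{-\gamma}$. Fix $t'$ with $t<t'<d/\gamma$. Since $\mathbb P(\delta_i<\delta\mid h_i)\le Ce^{h_i}\delta^d$ for $\delta<1/2$,

$$
\mathbb E[\delta_i^{-\gamma t'}\mid h_i]\le Ce^{\gamma t'h_i/d}.
$$

Here $\gamma t'/d<1$, while positive levels have tail at most $e^{-h}$. So the norm of a bump has a bounded moment of order $t'$.

The number of bumps in a unit ball has bounded moments of all orders. By Hölder's inequality, any moment of $\|u_0\|_{H^s(B_r)}$ of order below $t'$ is at most $Cr^C$. Summing over dyadic radii shows that, for large $b$,

$$
W=\sup_{r\ge1}r^{2s+d-b}\big(1+\|u_0\|_{H^s(B_r)}\big)
$$

has a bounded moment of some order above $t$.

**The largest scale.** On one period, $\mathcal B(w,w)\ge cR^{-2s}\|w\|_{H^s}^2$. Take $v=u-u_0$ in Eq. (A1) and apply the Sobolev embedding. This gives

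$$
\sup|u|\le CWR^b. \tag{B1}
$$

**Smaller scales.** Let $L$ be the least integer $L\ge L_0$ such that the obstacles are dense at all scales in $[L,R]$. The constant $L_0$ is fixed below. Since $T(1/2)\ge1/2$, a union bound gives $\mathbb P(L>r)\le C\exp(-cr^{d/3})$.

For $1\le r\le R/2$, Eq. (A4) at radius $2r$ gives

$$
\|\nabla^su\|_{2r}\le Cr^{-\gamma}M(4r)+Cr^{s+d/2}+C\|u_0\|_{H^s(B_{4r})}. \tag{B2}
$$

For $L\le r\le R/2$, Lemma 5 with $\delta=(2r)^{1/3}$ then gives

$$
M(r)\le Cr^{-2\gamma/3}M(4r)+CWr^b.
$$

Choose $L_0$ so that Lemma 5 applies and $C4^bL_0^{-2\gamma/3}\le1/2$. Downward induction from Eq. (B1) gives $M(r)\le CWr^b$ for all $r\ge L$.

Take $Y=CWL^b$ and use Hölder's inequality. The bound in $H^s(B_r)$ follows from Eq. (B2), or from the bound behind Eq. (B1) when $r>R/2$. ∎

### 2. Uniqueness

**Lemma 8.** *Suppose the obstacles are dense at all large scales, and that for each $M$ the obstacles of level above $-M$ are locally finite. Then for each constant $q$ there is at most one membrane.*

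*Proof.* By reflection we may take $q\ge0$. Let $u$ be a membrane.

**Positive forces occur everywhere.** We claim that, for large $r$, every ball of radius $r^{2/3}$ centered in $B_{r/2}$ contains an obstacle with $\beta_i>0$.

Suppose one does not, and center all balls there. In that ball, $m=-(-\Delta)^su$ is a nonnegative measure. For a cutoff $\chi$ at radius $t\le r^{2/3}/2$,

$$
\mathcal B(u,\chi^{2s}u)\le M(2t)\int\chi^{2s}dm=-M(2t)\int u\,(-\Delta)^s\chi^{2s}\le Ct^{-2\gamma}M(2t)^2.
$$

By Eq. (A3), $\|\nabla^su\|_t\le Ct^{-\gamma}M(2t)$. Lemma 5 with $\delta=r^{1/3}$ now gives

$$
M(t)\le Cr^{-\gamma/6}M(4t)\qquad\text{for }r^{1/2}\le t\le r^{2/3}/4.
$$

This can be iterated of order $\log r$ times, which gains more than any power of $r$. Since $u$ grows polynomially, $M(r^{1/2})<1/2$ for large $r$. That ball contains a floor above $1/2$, a contradiction.

**Comparing two membranes.** Let $u'$ be another membrane, with forces $\beta_i'$, and put $w=u-u'$. Where $\beta_i>0$, $u$ lies on a floor, so $w\le0$. Where $\beta_i'>0$, we have $w\ge0$. By the claim, $w$ has a zero in every ball of radius $r^{2/3}$ centered in $B_{r/2}$.

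Also $(\beta_i-\beta_i')w(x_i)\le0$, so $\mathcal B(w,\chi^{2s}w)\le0$. Equation (A3) and Lemma 5 give

$$
\sup_{B_t}|w|\le Ct^{-\gamma/3}\sup_{B_{4t}}|w|\qquad\text{for all large }t.
$$

Iterating and using polynomial growth gives $w=0$. ∎

### 3. Proof of Theorem 1(a) and (b)

Consider any sequence of rescaled problems with $n\to\infty$ whose pressures, as functions on $\mathbb T^d$, converge uniformly to a continuous $q_\infty$. By Eq. (A2), along a subsequence $T$ converges locally uniformly to some $T_\infty$, and $\varepsilon/a\to D\in[0,\infty]$.

**The obstacles.** Seen from $Rx$, the positions, signs and levels of the samples converge in law to a Poisson process. For each sign, levels above $h\ge-D$ have intensity $\rho(x)T_\infty(h)$. A positive sample of level $h$ has interval $[h,h+2D]$, and a negative one has the mirror interval.

Distinct points $x$ give independent limits. By Eq. (A2) and the Borel–Cantelli lemma, each limit almost surely satisfies the hypotheses of Lemma 8.

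**The solution.** By Lemma 7, $u(Rx+\cdot)$ is tight for locally uniform convergence. Pass to a subsequence on which the obstacles, the solution and the bounds of Lemma 7 converge jointly. By Skorokhod representation, we may assume they converge almost surely.

On a fixed ball the solutions are bounded by some $M$, so forces act only at obstacles of level above $-M-1$. For a generic ball and $M$, these converge to finitely many distinct points. Testing Eq. (A1) with a bump around each shows that the forces converge.

Since $\eta_j\to0$ for $j<s$, the equation, the constraints and the sign conditions pass to the limit. So does polynomial growth. The limit is therefore a membrane $U^x$ with pressure $q_\infty(x)$.

By Lemma 8, $U^x$ is determined by its obstacles. Its law does not depend on the last subsequence. Applying the argument jointly at $x\ne x'$ shows that $U^x$ and $U^{x'}$ are independent.

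**Part (a).** Take $\rho$ uniform and a constant target, scaled with $P$ to give any prescribed constant pressure. Fixed $\varepsilon$ gives tube obstacles after a dilation. Gaussian noise with $\varepsilon\to\infty$ and $n\to\infty$ gives $T_\infty(h)=e^{-h}$ and $D=\infty$, which are the Gumbel obstacles. This proves existence, and Lemma 8 gives uniqueness.

**Part (b).** It suffices to argue along subsequences on which $1/\Gamma$ also converges. Independence at distinct points and dominated convergence give, in $L^2$,

$$
\int\ell\big(u(Rx)\big)\rho\,dx\longrightarrow\int\mathbb E\,\ell\big(U^x(0)\big)\rho\,dx. \tag{B3}
$$

Now fix $x$. By the construction in part (a), each $U_{\varepsilon_P,q_P(x)}(0)/a$ is a limit in law of finite problems with tube $\varepsilon_P$, uniform density and constant pressure $\mathcal L\bar f(x)/(\Gamma\rho(x)^{2s/d})$.

For each $P$, choose such a finite problem within $1/P$ in the bounded Lipschitz metric, with $n\to\infty$ along the choices. The convergence just proved applies to this diagonal sequence. After a dilation by $\rho(x)^{1/d}$, its limit is $U^x$. Hence

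$$
U_{\varepsilon_P,q_P(x)}(0)/a\longrightarrow U^x(0)\quad\text{in law},
$$

which proves Eq. (5). If $\Gamma\to\infty$, then $q_\infty=0$, and the same argument applies to $U_{\varepsilon_P,0}$. ∎

### 4. Proof of Theorem 1(c) and Corollary 2

We first show that $u$ has a bounded moment of some order above $2$ at every point. For $s<d$ this is Lemma 7, since then $d/\gamma>2$.

For $s=d=1$, let $x_-<0<x_+$ be the nearest ceilings below $0$. Let $H$ be the larger of $0$ and the highest floor between them. Where $u>H$ on this interval there is no positive force, so $u''\ge-Q$. Thus

$$
u(0)\le H+Q(x_+-x_-)^2.
$$

The right side has bounded moments of all orders by Eq. (A2).

With probability at most $e^{-cR}$ there is no ceiling below $0$. In that case let $H$ refer to the whole circle. At the maximum of $u$, Eq. (A1) gives $\max u\le\max(H,Q/\eta_0)\le H+CR^2$, which contributes a bounded amount to each moment. The bound on $-u$ is symmetric.

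Fatou's lemma transfers these moment bounds to the membranes. We may therefore truncate and take $\ell(u)=u^2$ in Eq. (B3), with convergence in $L^1$. The limit is positive, because $U^x$ is stationary by uniqueness and is not identically zero. This proves (c).

For Gaussian noise $a\sim E_\infty/\varepsilon$, so the first two cases of Corollary 2 follow.

In the third case, $n=P^{o(1)}$ and $\varepsilon/a\sim2\log P$. For $1\le M\le\varepsilon/2a$, the Gaussian hazard rate gives $T(-M)\ge e^{M/3}$. The ball of radius $\delta=e^{-M/4d}$ then contains a ceiling below $M$ and a floor above $-M$, except with probability $2\exp(-ce^{M/12})$.

On that event, the embedding of $H^s$ in $C^{1/2}$ gives $|u(0)|\le M+C\delta^{1/2}\|u\|_{H^s(B_1)}$. By Lemma 7,

$$
\mathbb P\big(|u(0)|>M+1\big)\le Ce^{-cM}\qquad(1\le M\le\varepsilon/2a).
$$

By Eq. (B1), $\sup|u|\le n^{C'}$ with probability tending to one. The third moment of $\min(|u(0)|,n^{C'})$ is at most $C+Cn^{3C'}P^{-c}$, which is bounded. Truncation gives Eq. (7) in probability.

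Tubes of this kind with $\Gamma\to\infty$ exist, for example those with $n=\log^dP$. Fatou's lemma therefore gives $\mathcal V_*(0)<\infty$ for all $d$ and $s$. ∎

## Appendix C: Optimal Learning Rates

Since $\mathcal L$ is injective, we may assume after a change of sign that $0<c\le\mathcal L\bar f\le C$ on some cube $\Omega$.

Let $\bar\varepsilon$ be the tube size at which $\Gamma$ equals a constant $K$. For $K\ge1$, monotonicity of $a$ and $n$ gives $a_P\le a(\bar\varepsilon)\le Ka_P$. Also $n(\bar\varepsilon)^{2s/d}\ge K/a(0)$. Theorem 4(b) follows from the moment bound of Appendix B.4 at $\bar\varepsilon$, with $K$ large.

### 1. Tubes Narrower than $\bar\varepsilon$

Put $\varepsilon_0=0$ and $\varepsilon_{k+1}=\varepsilon_k+a(\varepsilon_k)/20$. By Eq. (A2), the numbers $n_k=P\bar F(\varepsilon_k)$ are positive and decrease at least geometrically.

For each $\varepsilon_k\le\bar\varepsilon$, use the units and levels of $\varepsilon_k$. The rescaled cube contains at least $cn_k$ disjoint balls $B_2$. Call a ball *good* if it contains exactly one sample of level above $-1$, and that sample lies in $B_1$ and has its ceiling in $[-1,-3/10]$.

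Since $T(3/10)-T(1)\ge7/10-e^{-1}>0$, each ball is good with probability at least $c$. Resampling one example changes the number of good balls by at most $2$, and does so with probability at most $Cn_k/P$. By the Efron–Stein inequality, that number has variance at most $Cn_k$.

Chebyshev's inequality now gives at least $cn_k$ good balls for every such $k$, except with probability $C/n(\bar\varepsilon)$. This is below $\delta/2$ for large $K$.

Let $\varepsilon\in[\varepsilon_k,\varepsilon_{k+1}]$ and consider a good ball. Its special ceiling now has a height $-t$ with $t\in[1/4,1]$, and the constant $u_0=-t$ is feasible there.

If $\|u\|_2$ is below a small constant, then $\int q\chi^{2s}(u+t)\ge0$, whatever the value of $\Gamma$. Equation (A4) then gives $\|u\|_{H^s(B_1)}\le C$. By the Gagliardo–Nirenberg inequality,

$$
\tfrac14\le\sup_{B_1}|u|\le C\|u\|_1^{1-d/2s}.
$$

In either case $\|u\|_2\ge c$. Summing over the good balls gives

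$$
E_g-E_\infty\ge c\,a(\varepsilon_k)^2\ge c\,a_P^2.
$$

### 2. Tubes Wider than $\bar\varepsilon$

Use the units and levels of $\bar\varepsilon$, so that $q\asymp1/K$ on the cube. Let $r\le1$ and $t>0$. Call a ball $B_{2r}$ in the cube *empty* if it contains no sample of level above $-t$. This fails with probability at most $Cr^de^t$.

In an empty ball, $u_0=-t$ is feasible for all $\varepsilon\ge\bar\varepsilon$. Put $m^2=r^{-d}\|u\|_{2r}^2$. Equation (A4) gives

$$
\frac{ct-Cm}{K}\le Cr^{-2s}(m^2+t^2).
$$

So there are constants $c_1,C_1$, independent of $r$, $t$ and $K$, such that

$$
r^{2s}>C_1tK\quad\Longrightarrow\quad m\ge c_1t. \tag{C1}
$$

Choose $r$ so that $Cr^de\le\delta/4$, and then $t\le1$ small enough for Eq. (C1). Pack the cube with disjoint balls. By Markov's inequality, at least half are empty with probability at least $1-\delta/2$. On that event, $E_g-E_\infty\ge c\,a_P^2$ for all $\varepsilon\ge\bar\varepsilon$. This completes Theorem 4(a).

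### 3. The Constant for Gaussian Noise

For every fixed $K>0$, we have $n(\bar\varepsilon)\to\infty$ and $a(\bar\varepsilon)^2\sim E_\infty/(2\log P)$. The same holds if $K\to\infty$ slowly. Appendices B.3 and B.4, with $1/K\to t$, give the upper bound in Eq. (10).

For the lower bound, take any tube sizes and pass to a subsequence on which $1/\Gamma\to t\in[0,\infty]$.

- If $\varepsilon$ stays bounded, the excess error is of order one by Theorem 1.
- If $\varepsilon\to\infty$ and $t<\infty$, then $a^2\ge(1-o(1))E_\infty/(2\log P)$. The ratio $\mathbb E[E_g-E_\infty]/a^2$ tends to the integral in Eq. (10).
- If $t=\infty$, apply Eq. (C1) with an arbitrarily large height $t'$. Choose $r$ so that each ball is empty with probability at least $1/2$, and then choose $K$ small. Eventually $\varepsilon\ge\bar\varepsilon$, so $\mathbb E[E_g-E_\infty]\ge c\,t'^2a(\bar\varepsilon)^2$, with $c$ independent of $t'$. The left side of Eq. (10) diverges along these tubes.

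This proves the limit. It is positive by part (a). ∎

## Appendix D: Solvable Model

Let $s=d=1$ and $q=0$. The membrane is piecewise linear. It bends down only at floors and up only at ceilings.

### 1. The Law of the Membrane

Fix a height $h$. Send a ray to the right from $(0,h)$ with slope $\theta$, and stop it at the first obstacle whose interval it misses. Almost surely every ray stops, because floors above $0$ and ceilings below $0$ both recur.

Call the ray *low* if it stops by passing under a floor. If a ray is low, so is every ray of smaller slope. Let $S$ be the supremum of the low slopes. Define $S'$ in the same way to the left, with slopes measured outward. Then $S$ and $S'$ are independent and have the same law.

Suppose $U(0)>h$, and take the line through $(0,h)$ with slope $U'(0)$. Up to its first downward bend on the right, $U$ is convex and so stays above the line. On that stretch the line passes over no ceiling. At the bend, if there is one, it passes under a floor.

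The right ray is therefore low, and so is the left ray. Hence $S+S'\ge0$. Symmetrically, $U(0)<h$ implies $S+S'\le0$.

Along a fixed ray, misses under floors and over ceilings form independent Poisson processes with rates $\Lambda_\pm(h+\theta x)$. The ray thus stops at a height $h'$ with $\Phi(h')=\Phi(h)+\theta\tau$, where $\tau$ is standard exponential.

Given $h'$, the ray is low with probability $\Lambda_+(h')/(\Lambda_+(h')+\Lambda_-(h'))=\mathbb P(Z>h')$. It follows that

$$
\mathbb P(\text{low})=\mathbb P\big(\Phi(Z)>\Phi(h)+\theta\tau\big),\qquad S\overset{\rm law}{=}\frac{\Phi(Z)-\Phi(h)}{\tau}.
$$

With independent copies $Z'$ and $\tau'$, the sum $S+S'$ has the sign of

$$
\frac{\tau'\Phi(Z)+\tau\Phi(Z')}{\tau+\tau'}-\Phi(h).
$$

The ratio $V=\tau'/(\tau+\tau')$ is uniform, and this expression has a continuous law. Since $h$ was arbitrary, Eq. (8) follows.

### 2. The Constants

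At $\varepsilon=0$, $\Phi$ is the identity and $Z$ has the law of $\xi$. For uniform noise, $Z$ is uniform on $[-(\omega-\varepsilon),\omega-\varepsilon]$ and $\Phi$ is linear there. In both cases $\mathbb EU(0)^2=\tfrac23\mathbb EZ^2$, which gives the first two values.

For Gumbel obstacles, $\Phi=2\sinh$ and $Z$ has density $\tfrac12\operatorname{sech}^2$. Put

$$
\Psi(z)=\int_0^zv^2\cosh v\,dv=z^2\sinh z-2z\cosh z+2\sinh z.
$$

Average over $V$ and symmetrize. This gives

$$
\mathcal V_*(0)=\mathbb E\,\frac{\Psi(Z)-\Psi(Z')}{\sinh Z-\sinh Z'}=2\,\mathbb E\big[\Psi(Z)J(Z)\big],
$$

where

$$
J(z)={\rm p.v.}\;\mathbb E\,\frac1{\sinh z-\sinh Z'}.
$$

The substitution $e^v$ gives ${\rm p.v.}\int dv/(\sinh z-\sinh v)=2z\operatorname{sech}z$. Partial fractions then yield

$$
J(z)=\operatorname{sech}^2z\,\big(z\operatorname{sech}z+\sinh z\big).
$$

Expanding and integrating by parts,

$$
\begin{aligned}
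\mathcal V_*(0)&=\int_{\mathbb R}z^2\operatorname{sech}^2z\,dz-\frac94\int_{\mathbb R}z^2\operatorname{sech}^4z\,dz\\
&=\frac{\pi^2}{6}-\frac94\cdot\frac{\pi^2-6}{9}=\frac32-\frac{\pi^2}{12}.
\end{aligned}
$$

This completes the proof of Theorem 3. ∎
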